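# Polylogarithmic convergence of a two-parameter generalized HSS iteration for two classes of convection-dominated problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a nonstationary version of the two-parameter generalized Hermitian and skew-Hermitian splitting (TGHSS) iteration. It is applied to the upwind discretization of $-\epsilon\Delta u+b\cdot\nabla u+cu=f$ in the unit cube, with Dirichlet conditions and a uniform mesh of size $h$. Let $\epsilon+h$ be small and put $\lambda=\ln(1/(\epsilon+h))$. Suppose that $b$ is $C^1$, $c$ is bounded, every streamline leaves the closed cube, and each face is a strict inflow face, a strict outflow face or a wall. Then $O(\lambda^{5/2}(\lambda+\ln(1/\eta)))$ steps reduce the residual by the factor $\eta$. Neither commutativity nor a relation between $\epsilon$ and $h$ is required. In two dimensions this gives a deterministic solver of nearly linear cost. For a smooth incompressible planar flow forming one nondegenerate cell of closed streamlines, with $c=0$, we prove that $O(\lambda^{7/2}\ln(1/\eta))$ steps suffice when $h\lambda^{3/2}/\epsilon$ is small. In contrast, on an example of the first class, TGHSS with any fixed parameters needs at least a constant times $\epsilon^{-1/3}$ steps.

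**Keywords:** HSS; GHSS; two-parameter; convection-diffusion problem; Péclet number; boundary layer.

**2010 AMS Subject Classification:** 65F10; 65N22

## 1. Introduction

We study the iterative solution of
$$Ax=f, \tag{1}$$
where $A$ is a finite difference matrix, with mesh size $h$, for the problem
$$-\epsilon\Delta u+b\cdot\nabla u+cu=f\ \text{ in }\Omega=(0,1)^d,\qquad u=0\ \text{ on }\partial\Omega, \tag{2}$$
and the Péclet number $1/\epsilon$ is large. The Hermitian and skew-Hermitian splitting (HSS) method of Bai, Golub and Ng [3] alternates between shifted solves with the two parts of $A=H+S$. Benzi [4] wrote $H=\epsilon L+K$ and attached $K$ to $S$, which gives the generalized HSS (GHSS) method. For (2), one half-step is then a diffusion solve and the other is a transport solve.

Aghazadeh, Khojasteh Salkuyeh and Bastani [1] gave each half-step its own parameter. They observed that the resulting TGHSS preconditioner, with suitable parameters, tends to $A$ as $\epsilon\to0$. This limit is taken on a fixed mesh. It does not tell how many diffusion and transport solves are needed when $\epsilon$ and $h$ are both small.

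The published bounds that we know for such methods grow like a power of $1/h$ or of $1/\epsilon$. Without reaction, the bound of [3] gives $O(1/h)$ steps per digit. Bertaccini et al. [6] and Russo and Tablino Possio [21] obtained mesh independence by preconditioning, but not uniformly in $\epsilon$. The standard bound for Widlund's method [23], recently revisited in [15], gives $O(1/\epsilon)$ steps. Briceño-Arias and Roldán [7] optimized the Peaceman–Rachford method for convex problems, and their rate retains the square root of a condition number.

Varying parameters give logarithmic iteration counts for commuting matrices [20], and Widlund [22] extended this to certain elliptic problems with variable coefficients. Diffusion and transport, however, fail to commute even for a constant wind, because of the boundary conditions.

Among other types of solvers, Olshanskii and Reusken [19] analyzed a robust multigrid method for a model problem with a constant, grid-aligned wind. MacLachlan, Madden and Nhan [18] constructed preconditioners for layer-adapted meshes. Randomized graph algorithms solve general directed Laplacian systems in nearly linear time. For sparse Eulerian systems of order $\mathcal N$, the bound of Jambulapati et al. [16] is $\mathcal N\log^6\mathcal N$, up to $\log\log$ factors and the dependence on the accuracy.

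Here we show that TGHSS steps with scalar parameters can solve (1) in polylogarithmically many iterations. Let $\epsilon+h$ be small, let $0<\eta\le1/2$ be the required residual reduction, and put
$$\lambda=\ln\frac1{\epsilon+h}\le\min\Big\{\ln\frac1\epsilon,\ \ln\frac1h\Big\}.$$
For the upwind scheme we prove the following.

* Suppose that each face is a strict inflow face, a strict outflow face or a wall. If the $C^1$ wind traps no streamline, or if $c-\frac12\operatorname{div}b$ has a positive lower bound, then $O(\lambda^{5/2}(\lambda+\ln(1/\eta)))$ steps suffice, whatever the ratio $h/\epsilon$ (Theorem 3.3).
* If, in addition, each component of $b$ keeps its sign, or $d=2$ and $b$ has no zero, the total cost is $O(\mathcal N\log^{7/2}\mathcal N\,\log(\mathcal N/\eta))$ operations (Corollary 3.4).
* For one nondegenerate planar recirculation cell without reaction, $O(\lambda^{7/2}\ln(1/\eta))$ steps suffice when $h\lambda^{3/2}/\epsilon$ is small (Theorem 3.6).
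* For a constant wind and $h=\epsilon$, every fixed pair of parameters needs at least a constant times $\epsilon^{-1/3}$ steps in the worst case (Theorem 3.7).

The first result has two main ingredients. One is a change of the right-hand side that allows the parameters to grow without loss of stability. The other is a weighted norm in which both half-steps are stable and the boundary layers of both $A$ and $A^T$ are controlled. The weight appears only in the proof.

Several tools are known. Averaging of splitting iterates is standard [9], and our hypothesis (ii) in Theorem 2.2 is a maximal regularity condition in the sense of Da Prato and Grisvard [8]. Exponential weights for transport appear in [2, 11]. Demkowicz and Heuer [10] used a weight that is small in a boundary layer to bound a streamline derivative. We also use the diagonal scaling of M-matrices [5], Rellich's multiplier, downwind ordering [14] and averaging over closed streamlines [13].

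All matrices are real, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean. For a symmetric positive definite $W$ we put $\langle x,y\rangle_W=\langle Wx,y\rangle$, and $\|\cdot\|_W$ denotes the induced vector and matrix norms. The corresponding adjoint is $X^\dagger=W^{-1}X^TW$. We call $X$ *$W$-accretive* if $\langle Xx,x\rangle_W\ge0$ for all $x$.

Section 2 describes the method and gives a convergence criterion. Section 3 treats the convection-diffusion problem, and Section 4 concludes.

## 2. Description of the method

### 2.1 *The HSS, GHSS and TGHSS methods in brief*

Let $A=G+K+S$, where $G$ and $K$ are symmetric and $S$ is skew-symmetric, and put $N=K+S$. One TGHSS step [1] is
$$\begin{cases}(\alpha I+G)y_{k+\frac12}=(\alpha I-N)y_k+f,\\ (\beta I+N)y_{k+1}=(\beta I-G)y_{k+\frac12}+f.\end{cases} \tag{3}$$
The choice $\alpha=\beta$ is GHSS, and if also $K=0$ it is HSS. Write
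$$\alpha=s+\theta,\qquad \beta=s-\theta,\qquad G_\theta=G+\theta I,\qquad N_\theta=N-\theta I.$$
Then (3) is the Peaceman–Rachford step with parameter $s$ for $A=G_\theta+N_\theta$. We shall use the second parameter to make both summands accretive.

### 2.2 *Continuation TGHSS method (CTGHSS)*

Fix a real number $\theta\ne0$ and positive integers $J$ and $m$. Set
$$s_j=2^j|\theta|,\qquad \alpha_j=s_j+\theta>0,\qquad\beta_j=s_j-\theta>0\qquad(j\ge1).$$

**Algorithm 1: One CTGHSS cycle for $Ax=r$**

1. Set $f_0=r$ and $v_0=0$.
2. For $j=1,\dots,J$, perform $m$ steps (3) with parameters $(\alpha_j,\beta_j)$, right-hand side $f_{j-1}$ and initial vector $y_0=v_{j-1}$. Then set
$$u_j=\frac1m\sum_{k=0}^{m-1}y_{k+\frac12},\qquad v_j=\frac1m\sum_{k=0}^{m-1}y_k,\qquad f_j=f_{j-1}-s_j(u_j-v_j).$$
3. Return the solution $x$ of $(\alpha_JI+G)x=(\alpha_JI-N)u_J+f_J$.

A cycle costs $mJ$ steps and one half-step. The CTGHSS method for (1) applies a cycle to the current residual, adds the result to the current approximation, and repeats. We denote the residual after $k$ cycles by $r_k$.

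We first recall Kellogg's lemma [17].

**Lemma 2.1** *If $X$ is $W$-accretive and $s>0$, then $sI+X$ is nonsingular, and*
$$\|(sI-X)x\|_W\le\|(sI+X)x\|_W,\qquad \|Xx\|_W\le\|(sI+X)x\|_W .$$

*Proof.* Expand $\|(sI\pm X)x\|_W^2=s^2\|x\|_W^2\pm2s\langle Xx,x\rangle_W+\|Xx\|_W^2$. ∎

**Theorem 2.2** *Let $A$ be nonsingular. Suppose that, for some symmetric positive definite $W$ and some $\mu>0$:*

(i) *$G_\theta$ and $N_\theta$ are $W$-accretive;*

(ii) *$\|N_\theta A^{-1}\|_W$, $\|A^{-1}G_\theta\|_W$ and $s_1\|A^{-1}\|_W$ are at most $\mu$;*

(iii) *for all $x$, both $\|N_\theta x\|_W^2$ and $\|N_\theta^\dagger x\|_W^2$ are at most $s_J\langle(s_JI+G_\theta)x,x\rangle_W$.*

*If $m\ge8\mu(J+2)$, then the output of Algorithm 1 satisfies $\|r-Ax\|_W\le\frac12\|r\|_W$.*

*Proof.* Put $x_j=A^{-1}f_j$ and
$$Z_j=\|(s_jI+N_\theta)(v_{j-1}-x_{j-1})\|_W .$$
By (ii), $Z_1\le2\mu\|r\|_W$.

In stage $j$, write $s=s_j$ and $z_k=(sI+N_\theta)(y_k-x_{j-1})$. From (3),
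$$z_{k+1}=(sI-G_\theta)(sI+G_\theta)^{-1}(sI-N_\theta)(sI+N_\theta)^{-1}z_k,\qquad z_{k+1}-z_k=2s(y_{k+\frac12}-y_k).$$
The first identity and Lemma 2.1 give $\|z_k\|_W\le Z_j$. Summing the second identity, we obtain
$$\|f_j-f_{j-1}\|_W=s_j\|u_j-v_j\|_W=\frac{\|z_m-z_0\|_W}{2m}\le\frac{Z_j}m. \tag{4}$$

Averaging the first equation of (3) shows that $f_j=G_\theta u_j+N_\theta v_j$. Hence $v_j-x_j=A^{-1}G_\theta(v_j-u_j)$, and so
$$s_{j+1}\|v_j-x_j\|_W\le 2\mu Z_j/m.$$
Moreover,
$$N_\theta(v_j-x_j)=\frac1m\sum_{k=0}^{m-1}N_\theta(y_k-x_{j-1})-N_\theta A^{-1}(f_j-f_{j-1}).$$
By Lemma 2.1 and (4), this vector has norm at most $Z_j+\mu Z_j/m$. Therefore $Z_{j+1}\le(1+3\mu/m)Z_j$, and
$$Z_j\le2\mu e^{3/8}\|r\|_W\le3\mu\|r\|_W\qquad(1\le j\le J).$$

It remains to examine the final half-step. Let $s=s_J$ and $y=(sI+G_\theta)^{-1}N_\theta(v_J-u_J)$. Since $f_J-Au_J=N_\theta(v_J-u_J)$, we have
$$x=u_J+y,\qquad f_J-Ax=(sI-N_\theta)y.$$
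Let $Y^2=\langle(sI+G_\theta)y,y\rangle_W\ge s\|y\|_W^2$. By (iii),
$$Y^2=\langle v_J-u_J,N_\theta^\dagger y\rangle_W\le\sqrt s\,Y\,\|v_J-u_J\|_W .$$
Using (iii) again, and then (4), we find
$$\|f_J-Ax\|_W\le2\sqrt s\,Y\le2s\|v_J-u_J\|_W\le 2Z_J/m.$$
Adding the $J$ increments (4) gives
$$\|r-Ax\|_W\le\frac{3\mu(J+2)}m\|r\|_W\le\frac38\|r\|_W.\qquad∎$$

## 3. Convection-diffusion problem

Let $h=1/(n+1)$, $\Omega_h=\{h,\dots,nh\}^d$, $\bar\Omega_h=\{0,h,\dots,1\}^d$ and $\mathcal N=n^d$. A vector is a function $u$ on $\Omega_h$, extended by zero to $\bar\Omega_h$. Coefficients and weights keep their boundary values, and they act on vectors as diagonal matrices. For $e\in\{\pm e_1,\dots,\pm e_d\}$ put
$$D_eu(x)=\frac{u(x)-u(x+he)}h,\qquad b_e(x)=b(x+\tfrac h2e)\cdot e,\qquad b_e^\pm=\max\{\pm b_e,0\},$$
and let $\operatorname{div}_hb=h^{-1}\sum_eb_e$. The upwind matrix of (2) is $A=G+N$, where
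$$G=\epsilon L,\qquad L=\frac1h\sum_eD_e,\qquad N=N_0+c,\qquad N_0=\sum_eb_e^-D_e. \tag{5}$$
Thus the symmetric part $K$ of $N$ contains the numerical diffusion and the reaction. Since $b_{-e}(x+he)=-b_e(x)$,
$$N^T=\sum_eb_e^+D_e+c-\operatorname{div}_hb. \tag{6}$$

For a weight $w\ge0$ let $|u|_w^2=\sum w(x)|D_eu(x)|^2$, where the sum is over all $x,e$ with $x,x+he\in\bar\Omega_h$. Apply $2s(s-t)=(s-t)^2+s^2-t^2$ on each such edge and collect the coefficients of $u(x)^2$. This gives
$$2\langle Lu,u\rangle_w=|u|_w^2-\langle(\Delta_hw)u,u\rangle, \tag{7}$$
$$2\langle Nu,u\rangle_w\ge\Big\langle\Big((2c-\operatorname{div}_hb)w+\sum_eb_e^+D_ew\Big)u,u\Big\rangle, \tag{8}$$
where $\Delta_h$ is the usual difference Laplacian. Below, $C$ denotes positive constants that do not depend on $\epsilon$, $h$ or the right-hand side.

### 3.1 *Flows with inflow faces, outflow faces and walls*

Let $b\in C^1(\bar\Omega)$ and let $c$ be bounded. We make two assumptions.

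**(A1)** On each closed face $F$, with outer normal $\nu_F$, the function $b\cdot\nu_F$ is everywhere negative (inflow), everywhere positive (outflow), or identically zero (wall).

**(A2)** There are $\phi\in C^2(\bar\Omega)$ and $\gamma>0$ such that $c-\frac12\operatorname{div}b+b\cdot\nabla\phi\ge2\gamma$ on $\bar\Omega$.

The constants in this subsection depend only on $d,b,\phi,\gamma$ and $\sup|c|$. We use (A2) only through its consequence, valid for small $h$, that
$$c-\tfrac12\operatorname{div}_hb+b\cdot\nabla\phi\ge\gamma\quad\text{on }\Omega_h. \tag{9}$$

*Remark 1* If $c-\frac12\operatorname{div}b$ has a positive lower bound, (A2) holds with $\phi=0$. It also holds, for every bounded $c$, if no solution of $\dot x=b(x)$ stays in $\bar\Omega$ for all positive times. This is known [11], and we recall a proof.

Extend $b$ to a compactly supported $C^1$ field with flow $X_t$. Suppose that no function $b\cdot\nabla\phi$ is positive on $\bar\Omega$. By the Hahn–Banach theorem, some probability measure on $\bar\Omega$ annihilates $b\cdot\nabla\phi$ for all $\phi\in C^2$, and hence for all $\phi\in C^1$. Applying this to $\phi\circ X_t$ shows that the measure is invariant. Its support then contains a complete streamline, which is a contradiction. So $b\cdot\nabla\phi>0$ for some $\phi$, and a large multiple of $\phi$ satisfies (A2).

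*Remark 2* The Euclidean norm cannot give a polylogarithmic $\mu$ in Theorem 2.2. Take $d=1$, $b=1$, $c=0$, $h=\epsilon$ and $Au=(1,\dots,1)^T$. The numbers $g_j=1-(u_j-u_{j-1})/h$ satisfy $g_{j+1}=2g_j$ and $\sum_{j=1}^{n+1}g_j=1/h$. Hence $(Gu)_n=g_n\ge1/(4h)$, and $\|GA^{-1}\|\ge\frac14\epsilon^{-1/2}$.

We now construct the weight. Call the inflow and outflow faces *open*, and let $d_F$ be the distance to $F$. Choose $0<\delta<1/4$ and $b_0>0$ so that $|b\cdot\nu_F|\ge b_0$ wherever $d_F\le\delta$, for each open face $F$. Let $\zeta$ be a smooth concave function with $\zeta(t)=t$ for $t\le\delta/2$ and $\zeta'(t)=0$ for $t\ge\delta$.

Put $\ell=M(\epsilon+h)$, where the constant $M\ge1$ is chosen below. We always take $\epsilon+h$ so small that $\ell\le1/4$ and (9) holds. Define
$$\rho_F=\ell+\zeta(d_F),\qquad R=1+\sum_{F\text{ open}}\frac1{\rho_F},$$
$$w_+=e^{-\phi}\prod_{F\text{ outflow}}\rho_F,\qquad w_-=e^{\phi}\prod_{F\text{ inflow}}\rho_F,\qquad w=\frac{w_+}{w_-}. \tag{10}$$
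We shall test the equation with the following pairs $(\hat w,\hat R)$:

* the pair $(w,R)$;
* for each inflow face $F$, the pair $(w/\rho_F,\,R)$;
* for each outflow face $F$, the pair $\big(w\omega_F/\rho_F,\ R-\rho_F^{-1}+(\lambda\rho_F)^{-1}\big)$, where $\omega_F=1+\lambda^{-1}\ln(\rho_F/\ell)\in[1,2]$.

By inspection,
$$1\le\hat R\le C/\ell,\qquad \hat w\le2\lambda w\hat R,\qquad wR\le\sum_{\text{pairs}}\hat w. \tag{11}$$

**Lemma 3.1** *There is $\theta>0$ such that, for every sufficiently large $M$, the matrix $G+\theta I$ is $w$-accretive and each of the above pairs satisfies*
$$\langle Nu,u\rangle_{\hat w}\ge\theta\|u\|^2_{\hat w\hat R},\qquad \langle Au,u\rangle_{\hat w}\ge\frac\epsilon2|u|^2_{\hat w}+\theta\|u\|^2_{\hat w\hat R}. \tag{12}$$

*Proof.* The constants in this proof do not depend on $M$. Differentiating the factors gives $|\nabla\ln\hat w|\le C\hat R$ and $|\nabla^2\ln\hat w|\le C\hat R/\ell$. Thus
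$$|\nabla\hat w|\le C\hat w\hat R,\qquad|\nabla^2\hat w|\le C\hat w\hat R/\ell. \tag{13}$$
Since $h\le\ell$, the functions $\rho_F$, $w_\pm$, $\hat w$ and $\hat R$ change by bounded factors over a distance $2h$. Taylor's formula therefore yields
$$\epsilon|\Delta_h\hat w|+\Big|\sum_eb_e^+D_e\hat w+b\cdot\nabla\hat w\Big|\le C\frac{\epsilon+h}{\ell}\hat w\hat R=\frac CM\hat w\hat R. \tag{14}$$

Because $\nabla d_F=-\nu_F$, we have
$$-b\cdot\nabla\ln w=2b\cdot\nabla\phi+\sum_{F\text{ open}}|b\cdot\nu_F|\frac{\zeta'(d_F)}{\rho_F}.$$
For the pair attached to an inflow face, the term of that face is doubled. For the pair attached to an outflow face, it is divided by $\lambda\omega_F$. Each term of the displayed sum is nonnegative, and it is at least $b_0/\rho_F$ where $d_F\le\delta/2$. Elsewhere $1/\rho_F\le2/\delta$. With (9), this gives
$$2c-\operatorname{div}_hb-b\cdot\nabla\ln\hat w\ge4\theta\hat R\quad\text{on }\Omega_h$$
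for some $\theta>0$ independent of $M$. For large $M$, (12) now follows from (7), (8) and (14).

Next, apply the product rule to $\partial_i^2w_\pm$. The terms containing $\zeta''$ are nonpositive. The cross term of two opposite faces vanishes, because $\delta<1/4$. All other terms are bounded by $Cw_\pm/\ell$. Hence $\epsilon\Delta_hw_\pm\le(C/M)w_\pm$. The boundary values of $w_\pm$ are positive, so for large $M$ the vectors of their interior values satisfy $(G+\theta I)w_\pm\ge0$.

The matrix $B=\operatorname{diag}(w_+)(G+\theta I)\operatorname{diag}(w_-)$ thus has nonpositive off-diagonal entries and nonnegative row and column sums. Consequently $B+B^T$ is diagonally dominant with nonnegative diagonal, and
$$\langle(G+\theta I)u,u\rangle_w=\langle B(u/w_-),u/w_-\rangle\ge0.\qquad∎$$

By (6), $A^T$ is the upwind matrix for the wind $-b$ and the reaction $c-\operatorname{div}_hb$. It satisfies (9) with $-\phi$ in place of $\phi$, and its inflow and outflow faces are interchanged. Its weight (10) is therefore exactly $1/w$. We now fix $\theta$ and $M$ so that Lemma 3.1 holds for both $A$ and $A^T$.

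**Lemma 3.2** *The matrix $A$ is nonsingular, $\|A^{-1}\|_w\le1/\theta$, and*
$$\|GA^{-1}\|_w+\|A^{-1}G\|_w\le C\sqrt\lambda .$$

*Proof.* The first two claims follow from (12) for the pair $(w,R)$. Let $f=Au$. By (11),
$$\langle f,u\rangle_{\hat w}\le\theta\|u\|_{\hat w\hat R}^2+\frac\lambda{2\theta}\|f\|_w^2 .$$
Inserting this in (12) and summing over the pairs, we get
$$\epsilon|u|^2_{wR}\le C\lambda\|f\|_w^2. \tag{15}$$

Let $\chi=\prod_{F\text{ open}}(1-\ell/\rho_F)$. Then $0\le\chi\le1$, $1-\chi\le\ell R$ and $|\nabla\chi|\le R$. We claim that
$$\langle\chi wN_0u,Lu\rangle\ge-C|u|^2_{wR}. \tag{16}$$
Fix $e=\pm e_i$ and put $p=\chi wb_e^-\ge0$. The difference quotients of $p$ are bounded by $CwR$. Moreover, $p\le ChwR$ at the nodes next to the faces $x_i=0$ and $x_i=1$. Indeed, $\chi\le hR$ there if the face is open, and $b_e^-\le Ch$ if it is a wall.

Write $L=\sum_kL_k$ according to the coordinate directions. On each grid line parallel to $e$, number the nodes $0,\dots,n+1$ so that $x+he$ precedes $x$. For $k=i$, put $g_j=(u_j-u_{j-1})/h$. The contribution of the line to $\langle pD_eu,L_iu\rangle$ is
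$$\frac1h\sum_{j=1}^np_jg_j(g_j-g_{j+1})\ge\frac1{2h}\sum_{j=1}^np_j(g_j^2-g_{j+1}^2)\ge\sum_{j=2}^n\frac{p_j-p_{j-1}}{2h}g_j^2-\frac{p_n}{2h}g_{n+1}^2 .$$
The sum over all lines is at least $-C|u|^2_{wR}$.

For $k\ne i$, put $g=D_{e_k}u$. Since $D_eu$ vanishes on the faces $x_k=0$ and $x_k=1$, summation by parts gives
$$\langle pD_eu,L_ku\rangle=\sum_xp\,g\,D_eg+\sum_x(D_{e_k}p)(x)\,g(x)\,D_eu(x+he_k),$$
where $0\le x_k<1$ and the other coordinates are interior. The second sum is at least $-C|u|^2_{wR}$. In the first sum we have $g_0=0$ on each line parallel to $e$, so this line contributes
$$\frac1h\sum_{j=1}^np_jg_j(g_j-g_{j-1})\ge\sum_{j=1}^{n-1}\frac{p_j-p_{j+1}}{2h}g_j^2 .$$
The total is again at least $-C|u|^2_{wR}$. Summing over $e$ and $k$ proves (16).

Put $\tilde f=f-cu=Gu+N_0u$, so that $\|\tilde f\|_w\le C\|f\|_w$. Expanding $\langle\chi w\tilde f,\tilde f\rangle$ and using (16), we obtain
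$$\langle\chi wGu,Gu\rangle\le\|\tilde f\|_w^2+C\epsilon|u|^2_{wR}.$$
For the remaining part of the weight we use $1-\chi\le\min\{1,\ell R\}$ and distinguish two cases.

* If $h\le\epsilon$, we use $|Gu|\le|\tilde f|+C\sum_e|D_eu|$ and $\ell\le C\epsilon$.
* If $h>\epsilon$, we use $|Gu|\le(\epsilon/h)\sum_e|D_eu|$ and $\ell\epsilon^2/h^2\le C\epsilon$.

In both cases
$$\langle(1-\chi)wGu,Gu\rangle\le2\|\tilde f\|_w^2+C\epsilon|u|^2_{wR}.$$
Together with (15), these estimates give $\|GA^{-1}\|_w\le C\sqrt\lambda$. The same result for $A^T$ gives
$$\|A^{-1}G\|_w=\|GA^{-T}\|_{1/w}\le C\sqrt\lambda.\qquad∎$$

**Theorem 3.3** *Assume (A1) and (A2). There are $\theta,\epsilon_0,C>0$ such that, whenever $\epsilon+h\le\epsilon_0$, the CTGHSS method for (5), with suitable $J\le C\lambda$ and $m\le C\lambda^{3/2}$, satisfies*
$$\|r_k\|_w\le2^{-k}\|r_0\|_w,\qquad \|r_k\|\le C(\epsilon+h)^{-d}\,2^{-k}\|r_0\|$$
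*for every $r_0$. In particular, $O(\lambda^{5/2}(\lambda+\ln(1/\eta)))$ TGHSS steps reduce the Euclidean residual by the factor $\eta$.*

*Proof.* We apply Theorem 2.2 with $W=\operatorname{diag}(w)$. Lemma 3.1 gives (i). Since $N_\theta A^{-1}=I-G_\theta A^{-1}$, Lemma 3.2 gives (ii) with $\mu=C\sqrt\lambda$.

By (5), (6) and (13),
$$\|N_\theta u\|_w^2+\|N_\theta^\dagger u\|_w^2\le C|u|_w^2+C\ell^{-2}\|u\|_w^2 .$$
If $h\le\epsilon$, then (7) and (13) give $|u|_w^2\le2\epsilon^{-1}\langle G_\theta u,u\rangle_w+C\ell^{-2}\|u\|_w^2$. If $h>\epsilon$, we use $|u|_w^2\le Ch^{-2}\|u\|_w^2$. In both cases
$$\|N_\theta u\|_w^2+\|N_\theta^\dagger u\|_w^2\le C\ell^{-1}\langle G_\theta u,u\rangle_w+C\ell^{-2}\|u\|_w^2 .$$
Hence (iii) holds once $2^J\theta\ge C/\ell$, which requires only $J=O(\lambda)$. Taking $m=\lceil8\mu(J+2)\rceil$ proves the first estimate. The second follows from $\max w/\min w\le C\ell^{-2d}$. ∎

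**Corollary 3.4** *Assume (A1), let $\epsilon+h$ be sufficiently small, and suppose that one of the following holds:*

(i) *(A2) holds and no component of $b$ changes sign in $\bar\Omega$;*

(ii) *$d=2$ and $b$ has no zero in $\bar\Omega$.*

*Then the residual is reduced by the factor $\eta$ in $O(\mathcal N\log^{7/2}\mathcal N\,\log(\mathcal N/\eta))$ arithmetic operations, uniformly in $\epsilon$.*

*Proof.* In case (ii), a trapped streamline would produce a periodic orbit by the Poincaré–Bendixson theorem, and this orbit would enclose a zero of $b$. So (A2) holds by Remark 1.

A system with $\alpha I+G$ is solved by fast sine transforms in $O(\mathcal N\log\mathcal N)$ operations, and $\lambda\le\ln(n+1)$. It therefore suffices to show that $N$ is triangular in some ordering. Equivalently, the graph with an arrow $x\to x+he$ whenever $b_e(x)>0$ must have no directed cycle. The ordering is then found in linear time.

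This is clear in case (i). In case (ii), take a simple directed cycle and round its corners. Its unit tangent $\tau$ satisfies $b\cdot\tau\ge-Ch>-\min|b|$ for small $h$. Thus $b$ is never opposite to $\tau$, and it has the same nonzero winding number along the curve. This forces a zero of $b$ inside the curve, which is a contradiction. ∎

*Example 1* The test equation of [1] is $-\Delta u+q(u_x+u_y+u_z)+pu=f$. Let $0\le p\le q$ and $qh/2<1$. After division by $q$, its centered difference matrix is exactly (5) with
$$b=(1,1,1),\qquad c=p/q,\qquad\epsilon=1/q-h/2.$$
Here $K=\frac h2L+\frac pqI$ and $1/q\le\epsilon+h\le2/q$. For large $q$, Theorem 3.3 gives $O(\ln^{5/2}q\,\ln(q/\eta))$ steps on all such meshes. Each step consists of one fast Poisson solve and one forward substitution.

### 3.2 *A cell of closed streamlines*

Assumption (A2) fails for an incompressible recirculating flow without reaction. We treat the following case.

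**(B)** $d=2$, $c=0$ and $b=(\partial_2\psi,-\partial_1\psi)$, where $\psi=x_1(1-x_1)x_2(1-x_2)\psi_0$ and $\psi_0$ is smooth and positive on $\bar\Omega$. The function $\psi$ has exactly one critical point in $\Omega$, and this point is nondegenerate.

A constant $\psi_0$ gives the wind of the double-glazing problem [12]. Another example is $\psi=\sin\pi x_1\sin\pi x_2$. Constants now depend only on $\psi$, and $\|\cdot\|_0$ is the norm of $L^2(\Omega)$.

**Lemma 3.5** *Assume (B). For small $\epsilon$ and all $U\in H^2(\Omega)\cap H_0^1(\Omega)$,*
$$\epsilon\|\Delta U\|_0\le C\ln^{3/2}(1/\epsilon)\,\|-\epsilon\Delta U\pm b\cdot\nabla U\|_0 .$$

*Proof.* The two signs are treated alike, and we take the plus sign. By density we may assume that $U$ is a finite sine series. Put $f=-\epsilon\Delta U+b\cdot\nabla U$ and $\Lambda=\ln(1/\epsilon)$.

For $0<t<t_*=\max\psi$, the level set $\Gamma_t=\{\psi=t\}$ is one closed streamline, with time element $d\tau=ds/|\nabla\psi|$. The area element is $d\tau\,dt$. Let
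$$T(t)=\oint_{\Gamma_t}d\tau,\qquad\kappa(t)=\oint_{\Gamma_t}|\nabla\psi|^2d\tau=-\int_{\{\psi>t\}}\Delta\psi ,$$
so that $\kappa'=\oint_{\Gamma_t}\Delta\psi\,d\tau$. The critical points of $\psi$ in $\bar\Omega$ are its nondegenerate maximum and the four corners, which are nondegenerate saddles. Hence
$$T\le C\ln\frac{2t_*}t,\qquad|\kappa'|\le CT,\qquad\kappa\ge\frac{t_*-t}C,\qquad\oint_{\Gamma_t}|\nabla\psi|^4d\tau\le C\kappa^2. \tag{17}$$
For the first bound, note that near the origin $|b_1|\ge x_1/C$, and that $x_1\ge t/C$ on $\Gamma_t$. The other corners are similar. The last bound follows from $|\nabla\psi|^2\le C(t_*-\psi)$.

We first remove the streamline averages of $f$. Put $Q(t)=\oint_{\Gamma_t}f\,d\tau$ for $t>\epsilon$, and $Q(t)=0$ otherwise. By the Cauchy–Schwarz inequality and (17), $\int Q^2dt\le C\Lambda\|f\|_0^2$. Define $\Phi$ by
$$\Phi(0)=0,\qquad\epsilon\kappa(t)\Phi'(t)=\int_t^{t_*}Q .$$
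On $(t_*/2,t_*)$ we use Hardy's inequality. On $(0,t_*/2)$ we use $\epsilon^2\Phi'^2\le C\int Q^2$ and the integrability of $T^2$. These give $\epsilon^2\int(1+T^2)\Phi'^2\le C\int Q^2$. Since $\epsilon\kappa\Phi''=-Q-\epsilon\kappa'\Phi'$, also $\epsilon^2\int\kappa^2\Phi''^2\le C\int Q^2$.

The function $U_0=\Phi(\psi)$ is Lipschitz, vanishes on $\partial\Omega$, and satisfies $b\cdot\nabla U_0=0$. Away from the maximum point of $\psi$ we have $\nabla^2U_0=\Phi''\nabla\psi\,\nabla\psi^T+\Phi'\nabla^2\psi$. A point is removable for $H^1$ functions in the plane. By (17), therefore, $U_0\in H^2\cap H_0^1$ and
$$\epsilon\|\nabla^2U_0\|_0\le C\sqrt\Lambda\,\|f\|_0. \tag{18}$$

Let $V=U-U_0$ and $g=-\epsilon\Delta V+b\cdot\nabla V=f+\epsilon\Delta U_0$. Since $\oint_{\Gamma_t}\Delta U_0\,d\tau=(\kappa\Phi')'$, the function $g$ has mean zero on almost every $\Gamma_t$ with $t>\epsilon$. On these streamlines we apply Wirtinger's inequality, with $T\le C\Lambda$. The set $\{\psi\le\epsilon\}$ lies within distance $C\sqrt\epsilon$ of $\partial\Omega$, and there we apply the Poincaré inequality in a strip. We obtain
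$$\epsilon\|\nabla V\|_0^2=\int_\Omega gV\le C\|g\|_0\big(\Lambda\|b\cdot\nabla V\|_0+\sqrt\epsilon\,\|\nabla V\|_0\big).$$

Because $b$ is divergence free and tangent to $\partial\Omega$, integration by parts gives
$$-\int_\Omega\Delta V\,(b\cdot\nabla V)=\sum_{i,j}\int_\Omega\partial_ib_j\,\partial_iV\,\partial_jV.$$
Consequently
$$\epsilon^2\|\Delta V\|_0^2+\|b\cdot\nabla V\|_0^2\le\|g\|_0^2+C\epsilon\|\nabla V\|_0^2\le C\|g\|_0^2+C\Lambda\|g\|_0\|b\cdot\nabla V\|_0 .$$
Thus $\epsilon\|\Delta V\|_0\le C\Lambda\|g\|_0$, and (18) completes the proof. ∎

**Theorem 3.6** *Assume (B). There are $\epsilon_0,c_0,C>0$ with the following property. If $\epsilon+h\le\epsilon_0$ and $h\lambda^{3/2}\le c_0\epsilon$, then the CTGHSS method for (5), with $\theta=-\epsilon$ and suitable $J\le C\lambda$ and $m\le C\lambda^{5/2}$, satisfies $\|r_k\|\le2^{-k}\|r_0\|$. Thus $O(\lambda^{7/2}\ln(1/\eta))$ TGHSS steps reduce the residual by the factor $\eta$.*

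*Proof.* We may assume $h\le\epsilon$, so that $\ln(1/\epsilon)\le\lambda+1$. We transfer Lemma 3.5 to the grid.

Let $I_0u$ be the function that takes the value of $u$ at the nearest node of $\bar\Omega_h$. Let $I_1u$ be the piecewise linear interpolant on the standard triangulation by right triangles. Then
$$\|I_0u\|_0=h\|u\|,\qquad\|I_0v-I_1v\|_0\le Ch\|\nabla I_1v\|_0,\qquad\int_\Omega\nabla I_1u\cdot\nabla I_1v=\int_\Omega I_0(Lu)\,I_0v .$$
Given $u$, define $U\in H^2\cap H_0^1$ by $-\Delta U=I_0(Lu)$. Its piecewise linear Ritz projection $U_h$ satisfies the standard estimate $\|\nabla(U-U_h)\|_0\le Ch\|\Delta U\|_0$. Also,
$$\int_\Omega\nabla(U_h-I_1u)\cdot\nabla I_1v=\int_\Omega I_0(Lu)(I_1v-I_0v)\quad\text{for all }v.$$
Hence $\|\nabla(U-I_1u)\|_0\le Ch\|\Delta U\|_0$.

At every point, $|b\cdot\nabla I_1u-I_0(Nu)|$ is at most $Ch$ times the sum of the moduli of the neighboring first and second difference quotients of $u$. This includes the boundary strip where $I_0(Nu)=0$. There the normal component of $b$ is $O(h)$, and each tangential quotient is either zero or $\pm h$ times a mixed second quotient.

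The Euclidean norms of all these quotients are at most $C\|Lu\|$. Indeed, $L\succeq16I$, and $\|Lu\|^2$ equals $\|L_1u\|^2+\|L_2u\|^2$ plus twice the sum of the squared mixed quotients. We conclude that
$$\|b\cdot\nabla U-I_0(Nu)\|_0\le Ch\|\Delta U\|_0. \tag{19}$$

Lemma 3.5 and (19) now give
$$\epsilon\|Lu\|\le C\lambda^{3/2}\big(\|Au\|+h\|Lu\|\big).$$
For small $c_0$ the last term is absorbed, so $\|GA^{-1}\|\le C\lambda^{3/2}$. Since $\operatorname{div}_hb=O(h^2)$, (6) shows that the same argument applies to $A^T$ with the wind $-b$. Hence $\|A^{-1}G\|\le C\lambda^{3/2}$.

We apply Theorem 2.2 with $W=I$. We have $G_\theta=G-\epsilon I\succeq G/2$. By (8), $N_\theta=N+\epsilon I$ is accretive. This gives (i) and $\|A^{-1}\|\le1/(8\epsilon)$, so (ii) holds with $\mu=C\lambda^{3/2}$. Finally,
$$\|N_\theta u\|^2+\|N_\theta^Tu\|^2\le C\langle Lu,u\rangle\le C\epsilon^{-1}\langle G_\theta u,u\rangle .$$
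Thus (iii) holds once $2^J\epsilon\ge C/\epsilon$, which requires only $J=O(\lambda)$. ∎

*Remark 3* The centered convection matrix $S=(N-N^T)/2$ also satisfies (19). The same proof therefore gives Theorem 3.6 for $A=\epsilon L+S$ with $K=0$, which is the classical Hermitian and skew-Hermitian splitting.

### 3.3 *A lower bound for fixed parameters*

The next result shows that no tuning of the stationary method achieves the bound of Theorem 3.3. Its wind satisfies (A1) and (A2).

**Theorem 3.7** *Let $d=2$, $b=(1,0)$, $c=0$ and $h=\epsilon$ in (5). There is an absolute constant $c_1>0$ with the following property. For all $\alpha,\beta>0$ and $1\le k\le c_1\epsilon^{-1/3}$, there is a nonzero initial residual that retains at least half of its Euclidean norm after $k$ steps (3).*

*Proof.* Each step multiplies the residual by $E=QP^{-1}$, where
$$P=(\alpha I+G)(\beta I+N),\qquad Q=(\beta I-G)(\alpha I-N).$$
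We show that $\|E^k\|\ge1/2$. Since $E$ is real, we may use complex test vectors.

Take $v=y(x_1)\sin(\pi jx_2)$, where $j\in\{1,n\}$ and $y$ vanishes at the first and last $2k+2$ nodes. In products of at most $k$ factors applied to $v$, the matrices $P$ and $Q$ act as commuting convolutions in $x_1$. Hence $E^kP^kv=Q^kv$.

Put $a=h\alpha$, $a'=h\beta$, $z=1-e^{-i\xi}$ and $g=|z|^2+4\sin^2(\pi jh/2)$. The symbol of $h^2P$ is $p=(a+g)(a'+z)$. The ratio $\sigma$ of the symbols of $Q$ and $P$ satisfies
$$\sigma=\frac{(a'-g)(a-z)}{(a+g)(a'+z)},\qquad1-\sigma=\frac{(a+a')(g+z)}{(a+g)(a'+z)}. \tag{20}$$
Note that $|a'+z|\ge\max\{a',|z|\}$.

Let $l=\lfloor n/(20k)\rfloor$ and $\xi_*=2B/l$, where $B\ge1$ is an absolute constant chosen below. Then $h\le\xi_*\le CBkh$. For $\xi_*\le\xi_0\le1$, let $y$ be a centered, modulated $8k$-fold convolution of the uniform distribution on $l$ consecutive nodes, so that
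$$|\hat y(\xi_0+t)|=\Big|\frac{\sin(lt/2)}{l\sin(t/2)}\Big|^{8k}.$$
For small $c_1$ this vector has the required support.

The modulus of the last quotient is at least $1/2$ for $|t|\le1/l$, and at most $\pi/(l|t|)$ for $|t|\le\pi$. Similarly, $|p(\xi_0+t)/p(\xi_0)|$ is at least $1/C$ for $|t|\le1/l$, and at most $C(1+l|t|)^3$ for $|t|\le\pi$. So the density $|p/p(\xi_0)|^{2k}|\hat y|^2$ has mass at least $C^{-k}/l$ on $|t|\le1/l$, and mass at most $C^kB^{1-10k}/l$ on $B/l<|t|\le\pi$. Here $C$ does not depend on $B$.

Fix $B$ so large that the second mass is at most the first for all $k\ge1$. Parseval's identity then gives
$$\|E^k\|\ge2^{-1/2}\min_{\xi_0/2\le\xi\le3\xi_0/2}|\sigma(\xi)|^k .$$
It suffices to choose $j$ and $\xi_0$ so that $|\sigma|\ge1-1/(4k)$ on this interval, because then $\|E^k\|\ge3/(4\sqrt2)>1/2$. We use (20) and the inequality $k^3h\le c_1^3$, with $c_1$ small. There are four cases.

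(i) If $\max\{a,a'\}\le1/(100k)$, take $j=n$ and $\xi_0=1$. Then $|1-\sigma|\le(a+a')(1/g+1/|z|)\le1/(4k)$.

(ii) If $\min\{a,a'\}\ge32k\xi_*$, take $j=1$ and $\xi_0=\xi_*$. Then $|g+z|\le4\xi_*$, and $|1-\sigma|\le(1/a+1/a')|g+z|\le1/(4k)$.

(iii) If $a>1/(100k)$ and $a'<32k\xi_*$, take $j=n$ and $\xi_0=\xi_*$. Then $|a'-g|\ge1$, $|a-z|\ge a/2$, $g\le8$ and $|a'+z|\le Ck^2h$. Thus $|\sigma|\ge1/(Ck^3h)\ge1$.

(iv) If $a'>1/(100k)$ and $a<32k\xi_*$, take $j=1$ and $\xi_0=1/(1000k)$. Then $|a'-g|\ge\frac12|a'+z|$, $|a-z|\ge\xi_0/3$ and $a+g\le\xi_0/50$. Thus $|\sigma|\ge1$.

These cases are exhaustive, because $32k\xi_*<1/(100k)$. ∎

## 4. Conclusion

For two classes of convection-dominated problems, polylogarithmically many diffusion and transport solves suffice, with a bound independent of the mesh size. The first class allows variable winds, outflow layers, characteristic layers and any mesh Péclet number. The second consists of single planar recirculation cells on sufficiently fine meshes. Theorem 3.7 shows that fixed parameters cannot give such a bound on the first class.

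The analysis assumes uniform meshes on a cube, exact half-step solves and exact arithmetic. Outside Corollary 3.4 it counts shifted solves rather than operations. The constants have not been evaluated, the powers of $\lambda$ are not claimed to be optimal, and no numerical experiments are reported. Winds that are tangent to only part of a face, and flows with several recirculation cells and no reaction, are not covered.
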